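\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb{D}}
\newcommand{\KD}{\mathcal{K}_1(\mathbb{D})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Greedy Neural Network Training for\\ Indefinite and Nonsymmetric Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orthogonal greedy algorithm (OGA) trains shallow neural networks at the optimal rate when the solution minimizes a convex energy. It is also used for indefinite and nonsymmetric equations, where each step is a Galerkin solve that may be unstable or singular. In this paper, we determine exactly for which invertible linear operators the algorithm works with every dictionary. Its iterates are eventually quasi-optimal if and only if the operator satisfies a G{\aa}rding inequality, up to sign. No discrete inf-sup condition is assumed: the greedy selection itself bounds the number of unstable steps, uniformly in the right-hand side. For such operators, the optimal rate is retained if and only if the singular values of the skew-symmetric part satisfy $\sum_j s_j/j<\infty$. Consequently, OGA with $\operatorname{ReLU}^k$ neurons, selected exactly or from randomized dictionaries, attains the optimal rate for every well-posed elliptic Neumann problem with bounded measurable coefficients and a symmetric principal part. A block variant needs no symmetry at all. We also obtain optimal rates for nondegenerate solutions of semilinear equations, for non-convex energies, and for eigenvalue problems.
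\end{abstract}

\section{Introduction}

Neural network methods for partial differential equations (PDEs)~\cite{EY,RPK,Xu} lead to non-convex training problems. Greedy algorithms are among the few training methods that come with a convergence rate. The classical rate of the orthogonal greedy algorithm (OGA) is $n^{-1/2}$~\cite{BCDD,DT,Tem}. Siegel and Xu~\cite{SX22}, and then Li and Siegel~\cite{LS}, showed that it improves for dictionaries of small entropy. For $\operatorname{ReLU}^k$ networks with $n$ neurons, this gives
\begin{equation}\label{eq:goal}
\|u-u_n\|_{H^m(\Omega)}\le C\|u\|_{\KD}\,n^{-\frac12-\frac{2(k-m)+1}{2d}},
\end{equation}
which is the optimal approximation order~\cite{SX24}. OGA was applied to symmetric coercive PDEs in~\cite{SHJHX}. Xu and Xu~\cite{XX} extended~\eqref{eq:goal} to smooth, strongly convex energies and to randomized dictionaries. Convex energies on $W^{1,p}$ are treated in~\cite{CGA}.

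All of these results rely on the decrease of a convex energy. In general there is no such energy for
\begin{equation}\label{eq:pde}
-\nabla\cdot(\mathbf a\nabla u)+\mathbf b\cdot\nabla u+cu=f .
\end{equation}
One can still run OGA, replacing minimization by a Galerkin solve. Xu and Xu did so, observed good convergence, and pointed out that their theory does not cover this case~\cite[Section~6.4 and Appendix~B]{XX}. Hong, Jia, Lee and Li~\cite{HJLL} observed optimal rates for symmetric indefinite problems. Their analysis concerns network spaces that approximate the dual solutions, and does not treat the spaces selected by OGA.

There are two obstacles. The first is stability. Schatz's duality argument~\cite{Schatz} requires the discrete spaces to approximate all relevant dual solutions, whereas greedy spaces are adapted to one function and need not become dense. For adaptive finite elements, stability can be enforced by additional refinement~\cite{BHP}, but OGA has no such step. The second obstacle is the loss of the Pythagorean identity. Its general replacement, the relaxed quasi-orthogonality of Feischl~\cite{Fei} (see also~\cite{FN,Gan}), presupposes stability and loses a power of $n$. Indeed, a related Galerkin greedy method for tensor formats is known to fail for nonsymmetric problems~\cite{CEL13}.

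In this paper, we prove~\eqref{eq:goal} for~\eqref{eq:pde}, with the algorithm of~\cite{XX}, and we identify the full range of that algorithm. For an invertible operator $A$ on a Hilbert space, Theorems~\ref{thm:main} and~\ref{thm:converse} give the following characterization.
\begin{itemize}
\item The iterates are eventually quasi-optimal for every dictionary if and only if $A$ or $-A$ is a compact perturbation of a coercive operator. In that case the number of exceptional steps is bounded independently of the solution, and the algorithm converges.
\item Among these operators, the rate of the symmetric positive definite case holds for every dictionary if and only if $\sum_j s_j(A-A^*)/j<\infty$.
\end{itemize}
The first statement rests on a simple mechanism. When a Galerkin solution is unstable, its residual is dominated by a part coming from a fixed finite-dimensional space. The greedy rule then selects a new direction with a substantial component in that space, which can happen only a bounded number of times. The second statement connects greedy approximation with Macaev's operator ideal, known from triangular factorization~\cite{GK,Mac}. We also give a block algorithm that attains the optimal rate without the condition on $A-A^*$, and we extend the analysis to nonlinear problems without convexity.

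Section~\ref{sec:models} describes the problems and dictionaries. Section~\ref{sec:greedy} proves stability and convergence, and Section~\ref{sec:converse} proves that the two conditions are necessary. The block algorithm is analyzed in Section~\ref{sec:block}. Section~\ref{sec:appl} contains the applications to PDEs, and Section~\ref{sec:concl} concludes.

\section{Model problems}\label{sec:models}

In this section, we fix the assumptions on the equation and on the dictionary.

\subsection{Indefinite variational problems}

Let $V$ be a real, separable, infinite-dimensional Hilbert space. Let $A$ be a bounded invertible operator on $V$, and write $a(v,w)=\ip{Av}{w}$. We seek $u\in V$ such that
\[
a(u,w)=\ip fw\qquad\text{for all }w\in V.
\]
An operator $T$ is \emph{coercive} if $\ip{Tv}{v}\ge c\|v\|^2$ for some $c>0$. Let $s_j(T)$ be the distance from $T$ to the operators of rank less than $j$; for compact $T$ this is the $j$th singular value. The \emph{Macaev norm} is $\|T\|_\omega=\sum_{j\ge1}s_j(T)/j$. We consider two conditions:
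\begin{align}
&A\text{ is the sum of a coercive operator and a compact operator},\tag{G}\label{G}\\
&\|A-A^*\|_\omega<\infty.\tag{M}\label{M}
\end{align}
Condition~\eqref{G} is the abstract form of G{\aa}rding's inequality.

Our main example is $V=H^m(\Omega)$, where $m\ge1$ and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, with
\begin{equation}\label{eq:form}
a(v,w)=\sum_{|\sigma|,|\tau|\le m}\int_\Omega a_{\sigma\tau}\,\partial^\sigma v\,\partial^\tau w\,dx,
\qquad a_{\sigma\tau}\in L^\infty(\Omega).
\end{equation}
The matrix $(a_{\sigma\tau})_{|\sigma|=|\tau|=m}$ is assumed to be uniformly positive definite. The lower-order coefficients may have any size and sign.

\subsection{Dictionaries and shallow neural networks}

A \emph{dictionary} is a bounded symmetric set $\D\subset V$ whose span is dense. The variation norm $\|\cdot\|_{\KD}$ is the gauge of the closed convex hull of $\D$, and $\KD$ is the space on which it is finite. We write
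\[
|R|_\D=\sup_{g\in\D}\ip Rg,\qquad\text{so that}\qquad |\ip Rh|\le |R|_\D\|h\|_{\KD}.
\]
Given $g_1,g_2,\ldots\in\D$, let $H_n=\spn\{g_1,\dots,g_n\}$, with $H_0=\{0\}$, and let $P_n$ be the orthogonal projection onto $H_n$. Put
\[
t_n=\dist(g_{n+1},H_n),\qquad e_n=t_n^{-1}(I-P_n)g_{n+1},
\]
with $e_n=0$ if $t_n=0$. We assume that there are $\alpha\ge0$ and $C_\D$ such that, for every sequence in $\D$ and every $n\ge1$,
\begin{equation}\tag{D}\label{D}
\#\{j:t_j>C_\D n^{-\alpha}\}<n .
\end{equation}
In particular, $\|g\|\le C_\D$ on $\D$. Every dictionary satisfies~\eqref{D} with $\alpha=0$. Throughout,
\[
\rho=\tfrac12+\alpha .
\]

Shallow networks with activation $\sigma_k(t)=\max(0,t)^k$ correspond to
\[
\mathbb P_k^d=\{\pm\sigma_k(\omega\cdot x+b):\omega\in S^{d-1},\ b\in[c_1,c_2]\},
\]
where $[c_1,c_2]$ contains all values $\omega\cdot x$ with $\omega\in S^{d-1}$ and $x\in\Omega$. We use two known facts.

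\begin{proposition}\label{prop:relu}
Let $\D=\mathbb P_k^d\subset H^m(\Omega)$ with $k\ge m$, and let $\alpha=\frac{2(k-m)+1}{2d}$.
\begin{enumerate}
\item[(i)] {\rm(\cite[Lemma~2.1]{LS} and~\cite{SX24}, as stated in~\cite[Lemma~2]{XX})} Every sequence in $\D$ satisfies $(t_0\cdots t_{n-1})^{1/n}\le C_\D n^{-\alpha}$.
\item[(ii)] {\rm(\cite[Theorem~1]{MSX}, with Sobolev extension)} The space $H^{(d+2k+1)/2}(\Omega)$ embeds continuously in $\KD$.
\end{enumerate}
\end{proposition}

Deleting elements of a sequence can only increase the remaining distances $t_j$. Hence (i), applied to subsequences, gives~\eqref{D}. Part (ii) shows that the span of $\mathbb P_k^d$ is dense.

\section{Weak greedy algorithms without an energy}\label{sec:greedy}

In this section, we analyze the Galerkin form of OGA. Fix $\gamma\in(0,1]$ and $B\ge0$, and put $\varepsilon_n=B(n+1)^{-\rho}$.

\begin{algorithm}[H]
\caption{Galerkin OGA}\label{alg:oga}
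\begin{algorithmic}
\For{$n=0,1,2,\dots$}
\If{$a(u_n,w)=\ip fw$ for all $w\in H_n$ has a unique solution $u_n\in H_n$}
\State Set $R_n=f-Au_n$.
\Else
\State Take a unit vector $r_n\in H_n$ with $Ar_n\perp H_n$, and set $R_n=Ar_n$.
\EndIf
\State Find $g_{n+1}\in\D$ such that
\begin{equation}\label{eq:select}
|\ip{R_n}{g_{n+1}}|\ge\gamma|R_n|_\D-\varepsilon_n\|R_n\|.
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

The second branch only specifies how to continue after a \emph{singular} step. Apart from this convention, the method is that of~\cite{HJLL,XX}. We call it \emph{exact} if $\gamma=1$ and $B=0$. The term $\varepsilon_n$ will account for randomized dictionaries. At a nonsingular step we put $r_n=u-u_n$. Thus $R_n=Ar_n\perp H_n$ at every step. We also write $D_n=\dist(u,H_n)$, which is nonincreasing.

We need two results from the literature.

\begin{proposition}[Feischl~\cite{Fei}]\label{prop:feischl}
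Let $A_0$ be bounded and coercive. There are $C$ and $\delta\in(0,1]$, depending only on its continuity and coercivity constants, with the following property. If $V_1\subset\dots\subset V_{l+1}$ are finite-dimensional, $w\in V$, and $w_i\in V_i$ satisfies $A_0(w-w_i)\perp V_i$, then
\[
\sum_{i=1}^l\|w_{i+1}-w_i\|^2\le C\,l^{1-\delta}\|w\|^2 .
\]
\end{proposition}

\begin{proposition}[Macaev~\cite{Mac}; see {\cite[Chapter~III]{GK}}]\label{prop:macaev}
Let $\mathcal U(T)$ be the strictly upper triangular part of a square matrix $T$. Then $\|\mathcal U(T)\|\le C_\omega\|T\|_\omega$, where $C_\omega$ is an absolute constant.
\end{proposition}

Assume~\eqref{G} for the rest of this section. The symmetric part of $A$ is then the sum of a self-adjoint coercive operator $S$ and an operator of finite rank. We replace the inner product by $\ip{S\cdot}{\cdot}$. This preserves the form $a$, the iterates, and conditions~\eqref{G} and~\eqref{M}, and changes only the constants in~\eqref{D} and~\eqref{eq:select}. After this normalization,
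\begin{equation}\label{eq:split}
A=A_0+K,\qquad A_0=I+W,\qquad W^*=-W,\qquad \operatorname{rank}K<\infty .
\end{equation}
If~\eqref{M} holds, then $W$ is a limit of finite-rank skew-symmetric operators in the Macaev norm. Moving one of them into $K$, we arrange in that case that $C_\omega\|W\|_\omega\le\frac12$.

The first lemma is a G{\aa}rding inequality whose lower-order term is the quantity maximized by the greedy step.

\begin{lemma}\label{lem:garding}
There are $\mu>0$, depending only on $A$, and $\Lambda>0$, depending only on $A$ and $\D$, such that
\[
\mu\|v\|^2\le a(v,v)+\Lambda|Av|_\D\|v\|,\qquad v\in V.
\]
\end{lemma}

\begin{proof}
Write $KA^{-1}R=\sum_i\ip{R}{y_i}\psi_i$, a finite sum with unit vectors $\psi_i$. Choose $y_i'\in\spn\D$ with $\sum_i\|y_i-y_i'\|\le1/(2\|A\|)$, and let $\Lambda=1+\sum_i\|y_i'\|_{\KD}$. Then $\|Kv\|\le\frac12\|v\|+\Lambda|Av|_\D$. Since $\|v\|^2=a(v,v)-\ip{Kv}{v}$, the claim holds with $\mu=\frac12$. It holds in the original norm with other constants.
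\end{proof}

Next, we introduce suitable test vectors. Since $A_0$ is coercive, there is a unique $x_n\in e_n+H_n$ with
\begin{equation}\label{eq:xn}
\ip{A_0v}{x_n}=0\qquad\text{for all }v\in H_n .
\end{equation}
From $\|x_n\|^2=\ip{A_0x_n}{x_n}=\ip{A_0e_n}{x_n}$ we get $\|x_n\|\le\|A_0\|$. Moreover, $g_{n+1}-t_nx_n$ and $g_{n+1}-t_ne_n$ belong to $H_n$. Thus $R_n\perp H_n$ and~\eqref{eq:select} give
\begin{align}
\gamma|R_n|_\D&\le t_n|\ip{R_n}{x_n}|+\varepsilon_n\|R_n\|,\label{eq:fine}\\
\gamma|R_n|_\D&\le(t_n+\varepsilon_n)\|R_n\|.\label{eq:crude}
\end{align}

\begin{lemma}\label{lem:bessel}
There are $C$ and $\delta\in(0,1]$, depending only on $A$, such that for every sequence in $\D$, every finite nonempty index set $J$, every $u\in V$ and all $v_j\in H_j$,
\begin{align}
\sum_{j\in J}\|K^*x_j\|^2&\le C|J|^{1-\delta},\label{eq:Kx}\\
\sum_{j\in J}a(u-v_j,x_j)^2&\le C|J|^{1-\delta}\max_{j\in J}\|u-v_j\|^2.\label{eq:ax}
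\end{align}
If~\eqref{M} holds, then $\delta=1$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:bessel}
\sum_{j\in J}\ip{\phi}{x_j}^2\le C|J|^{1-\delta}\|\phi\|^2,\qquad\phi\in V.
\end{equation}
Let $J=\{j_1<\dots<j_l\}$ and $j_{l+1}=j_l+1$. Apply Proposition~\ref{prop:feischl} to $w=A_0^{-1}\phi$ and $V_i=H_{j_i}$. Since $x_{j_i}\in V_{i+1}$, equation~\eqref{eq:xn} gives
\[
\ip{\phi}{x_{j_i}}=\ip{A_0w_{i+1}}{x_{j_i}}=\ip{A_0(w_{i+1}-w_i)}{x_{j_i}},
\]
and~\eqref{eq:bessel} follows.

Under~\eqref{M}, we use instead the factorization argument of Gohberg and Krein~\cite[Chapter~IV]{GK}. Fix $N>\max J$. The nonzero $e_n$ with $n<N$ form an orthonormal basis of $H_N$. Define $X$ on $H_N$ by $Xe_n=x_n$. Equation~\eqref{eq:xn} says that $P_n(I-W)x_n=0$, that is, $x_n=e_n+P_nWx_n$. In this basis,
\[
X=I+\mathcal U(P_NWX).
\]
Proposition~\ref{prop:macaev} yields $\|X\|\le1+C_\omega\|W\|_\omega\|X\|$, so $\|X\|\le2$. Therefore
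$\sum_{n<N}\ip{\phi}{x_n}^2=\|X^*P_N\phi\|^2\le4\|\phi\|^2$,
which is~\eqref{eq:bessel} with $\delta=1$.

To obtain~\eqref{eq:Kx}, sum~\eqref{eq:bessel} over $\phi=K\psi$, where $\psi$ runs through a (finite) orthonormal basis of $(\ker K)^\perp$. Finally, $v_j-v_{j_1}\in H_j$ for $j\in J$, so~\eqref{eq:xn} gives
\[
a(u-v_j,x_j)=\ip{A_0(u-v_{j_1})}{x_j}+\ip{u-v_j}{K^*x_j}.
\]
Now~\eqref{eq:ax} follows from~\eqref{eq:bessel} and~\eqref{eq:Kx}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be invertible and satisfy~\eqref{G}, and let $\D$ satisfy~\eqref{D}. There are $n_*$ and $C$, depending only on $A,\D,\alpha,\gamma,B$, such that every run of Algorithm~\ref{alg:oga}, for every $u\in V$, has the following properties.
\begin{enumerate}
\item[(i)] For all but at most $n_*$ values of $n$, the Galerkin problem is uniquely solvable and
\[
\|u-u_n\|\le C\dist(u,H_n).
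\]
\item[(ii)] With $\delta$ from Lemma~\ref{lem:bessel}, for all $n\ge1$,
\[
\dist(u,H_n)\le C\inf_{h\in\KD}\Big(\|u-h\|+\|h\|_{\KD}\,n^{-\alpha-\frac\delta2}\Big).
\]
\end{enumerate}
In particular, $u_n\to u$. If~\eqref{M} holds and $u\in\KD$, then
\[
\|u-u_n\|\le C\|u\|_{\KD}\,n^{-\frac12-\alpha}
\]
for all but at most $n_*$ values of $n\ge1$.
\end{theorem}

\begin{proof}
(i) Call $n$ \emph{regular} if
\[
\Lambda\gamma^{-1}\big(C_\D\|K^*x_n\|+\|A\|\varepsilon_n\big)\le\mu/2 .
\]
If $\|K^*x_j\|>\tau$ on a set $J$, then~\eqref{eq:Kx} gives $|J|^\delta\le C\tau^{-2}$. Since also $\varepsilon_n\to0$, the number of irregular indices is at most some integer $n_*\ge1$ that does not depend on the run.

By~\eqref{eq:xn} and $Ar_n\perp H_n$, we have
\[
|a(r_n,x_n)|\le\|A_0\|^2\dist(r_n,H_n)+\|K^*x_n\|\|r_n\|,\qquad
a(r_n,r_n)\le\|A\|\|r_n\|\dist(r_n,H_n).
\]
Insert these bounds and~\eqref{eq:fine} into Lemma~\ref{lem:garding} with $v=r_n$. For regular $n$, this gives
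\[
\tfrac\mu2\|r_n\|\le\big(\|A\|+\Lambda\gamma^{-1}C_\D\|A_0\|^2\big)\dist(r_n,H_n).
\]
At a singular step, $r_n$ is a unit vector in $H_n$, which contradicts this inequality. Hence every regular step is nonsingular. There $\dist(r_n,H_n)=D_n$, and (i) follows.

(ii) We may assume $u\ne0$. Fix $h\in\KD$, and set
\[
\beta=\alpha+\tfrac\delta2\le\rho,\qquad b_n=\|u-h\|+n^{-\beta}\|h\|_{\KD}>0 .
\]
Since $D_n\le\|u\|\le\|u-h\|+C_\D\|h\|_{\KD}$, we have
\begin{equation}\label{eq:start}
n^{-\beta}D_n\le Cb_n .
\end{equation}
Let $n\ge n_*$. By~\eqref{D}, the interval $[n,4n)$ contains a set $J$ of $n$ regular indices with $t_j\le C_\D n^{-\alpha}$. On $J$ we have $\|r_j\|\le CD_n$. By~\eqref{eq:ax}, some $j\in J$ satisfies $|a(r_j,x_j)|\le Cn^{-\delta/2}D_n$. For this $j$, inequality~\eqref{eq:fine} gives
\[
|R_j|_\D\le Cn^{-\beta}D_n .
\]
Galerkin orthogonality gives $a(r_j,r_j)=\ip{R_j}{u-h}+\ip{R_j}{h}$. Thus, by Lemma~\ref{lem:garding},
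\[
\mu\|r_j\|^2\le\big(\|A\|\|u-h\|+\Lambda|R_j|_\D\big)\|r_j\|+|R_j|_\D\|h\|_{\KD}
\le Cb_n\|r_j\|+Cb_nD_n ,
\]
where we used~\eqref{eq:start}. Consequently, $D_{4n}^2\le\|r_j\|^2\le C(b_n^2+b_nD_n)$.

Since $b_n\le4^\beta b_{4n}$, the ratios $q_n=D_n/b_n$ satisfy $q_{4n}^2\le C_1(1+q_n)$ for some $C_1$. This implies $q_{4n}\le\max\{q_n,1+C_1\}$. By~\eqref{eq:start}, $q_n$ is bounded for $n\le n_*$. It is therefore bounded along $n=4^in_*$, and then for all $n$ because $D_n$ is nonincreasing. This proves (ii).

Convergence follows because $\KD$ is dense. The last claim is the case $\delta=1$, $h=u$.
\end{proof}

\begin{remark}
Exceptional steps cannot be excluded, since already $a(g_1,g_1)$ may vanish. Note also that the proof neither assumes nor yields a bound on the inverses of the Galerkin matrices. The dual solutions $y_i$ in Lemma~\ref{lem:garding} are approximated from $\spn\D$, and never from $H_n$.
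\end{remark}

\section{Necessity of the two conditions}\label{sec:converse}

In this section, we show that neither~\eqref{G} nor~\eqref{M} can be weakened. Replacing $(A,f)$ by $(-A,-f)$ does not change the algorithm, so~\eqref{G} is only relevant up to sign.

Suppose first that~\eqref{G} holds and~\eqref{M} fails. We use the normalization~\eqref{eq:split}, in which $\|W\|_\omega=\infty$. On the subspace $Y=\ker K$, of finite codimension,
\[
a(v,w)=\ip vw+\ip{Wv}{w},\qquad a(v,v)=\|v\|^2 .
\]
The following lemma splits a vector into Galerkin increments that are much longer than the Pythagorean identity would allow.

\begin{lemma}\label{lem:split}
Let $Z\subset Y$ be closed and of finite codimension, and let $w\in Z$ be a unit vector. For each $i\ge1$ there is a decomposition $w=v_0+\dots+v_{n-1}$, with $n=3^i$, into vectors of $Z$ of a common length $\ell_i\le1$, such that
\[
a(v_j,v_{j'})=0\quad(j>j'),\qquad\Big\|\sum_{j\ge2n/3}v_j\Big\|^2\ge\frac13,
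\qquad\text{and}\qquad 3^i\ell_i^2\to\infty\quad(i\to\infty).
\]
\end{lemma}

\begin{proof}
Let $Z'$ be a closed subspace of codimension at most $\kappa$, with orthogonal projection $P$. Then $W-PWP$ has rank at most $2\kappa$, so $\|PWP\|\ge s_{2\kappa+1}(W)$. Given $0\le\sigma<s_{2\kappa+1}(W)$, choose a unit vector $p\in Z'$ with $\|PWp\|>\sigma$. Since $PWp\perp p$, we obtain
\begin{equation}\label{eq:pair}
\text{orthonormal }p,q\in Z'\text{ with }\ip{Wp}{q}=\sigma .
\end{equation}

For $0<\epsilon\le\frac12$, consider the bilinear form on $\mathbb R^3$ with matrix
\[
T_\epsilon=\frac1{3-\epsilon}\begin{pmatrix}1&-\epsilon&\epsilon\\0&1&-\epsilon\\0&0&1\end{pmatrix}.
\]
Apart from the factor $(3-\epsilon)^{-1}$, its symmetric part is at least $\frac12I$ and its skew part has norm $\sqrt3\epsilon/2$. Use the symmetric part as an inner product. The vector $\mathbf 1=(1,1,1)$ then has length one and lies in the kernel of the skew part. Hence, in an orthonormal basis starting with $\mathbf 1$, the form has the matrix
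\[
1\oplus\begin{pmatrix}1&\sigma\\-\sigma&1\end{pmatrix},\qquad 0\le\sigma\le\sqrt3\epsilon .
\]
Suppose that $v\in Y\setminus\{0\}$, and that $p,q\in Y$ satisfy~\eqref{eq:pair} with this $\sigma$ and are orthogonal to $v$ and $Wv$. Then $a$ has the same matrix in the basis $v/\|v\|,p,q$. It follows that $v$ is a sum of three vectors of $\spn\{v,p,q\}$ on which $a$ has the matrix $\|v\|^2T_\epsilon$. Each of them has squared length $\|v\|^2/(3-\epsilon)$.

Starting from $w$, we pass from generation $i-1$ to generation $i$ by splitting every vector in this way, keeping the order. Each new pair $p,q$ is taken in $Z$, orthogonal to $w$, to all earlier pairs, and to their images under $W$. If $Z$ has codimension $\kappa_0$, these constraints have codimension at most $\kappa_0+2\cdot3^i$. By~\eqref{eq:pair}, we may therefore use
\[
\epsilon_i=\tfrac12\min\{1,s_{c3^i}(W)\},\qquad c=2\kappa_0+5 .
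\]
The value of $a$ on children of two different vectors $v,v'$ is a multiple of $a(v,v')$, so the triangular structure is preserved. The last third of generation $i$ sums to the last vector of generation one, whose squared length is at least $\frac13$. Finally, $3^i\ell_i^2=\prod_{i'\le i}(1-\epsilon_{i'}/3)^{-1}$. This tends to infinity, because $\|W\|_\omega=\infty$ implies $\sum_i\epsilon_i=\infty$ by Cauchy condensation.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $A$ be invertible and $\alpha\ge0$. In each case below, there are a dictionary satisfying~\eqref{D} and a solution $u\in\KD$ for which the exact Algorithm~\ref{alg:oga} behaves as stated.
\begin{enumerate}
\item[(i)] If neither $A$ nor $-A$ satisfies~\eqref{G}, then for every $C$ there are infinitely many steps that are singular or have $\|u-u_n\|>C\dist(u,H_n)$.
\item[(ii)] If $A$ satisfies~\eqref{G} but not~\eqref{M}, then $\limsup_{n\to\infty}n^{\frac12+\alpha}\dist(u,H_n)=\infty$.
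\end{enumerate}
\end{theorem}

\begin{proof}
We first explain how to join finite-dimensional examples into one. A \emph{block} consists of a finite-dimensional subspace $X$ on which $a$ is nondegenerate, a finite symmetric subset of its unit ball, and a target in $X$. We require that the exact algorithm for this set and target selects a basis of $X$ in its first $\dim X$ steps, with positive maxima and with maximizers that are unique up to sign. We call these steps the local run. Below, for each $\nu\ge1$, we construct a block inside any given closed subspace of finite codimension. Its target has variation norm at most $2^{-\nu}$ and arbitrarily small norm.

Fix an orthonormal basis $(\psi_\nu)$ of $V$. Choose blocks $(X_\nu,\D_\nu,u^\nu)$ inductively so that
\[
a(X_\nu,X_{\nu'})=a(X_{\nu'},X_\nu)=0\quad(\nu'<\nu),\qquad a(X_\nu,\psi_{\nu'})=0\quad(\nu'\le\nu).
\]
With numbers $0<\zeta_\nu\le2^{-\nu}$, set
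\[
\D=\bigcup_\nu\big(\D_\nu\cup\{\pm\zeta_\nu\psi_\nu\}\big),\qquad u=\sum_\nu u^\nu .
\]
Then $\D$ has dense span and $\|u\|_{\KD}\le1$.

Suppose that $H_n$ is the sum of $X_1,\dots,X_{\nu-1}$ and of a proper subspace of $X_\nu$ from the local run. The Galerkin system is block diagonal. Hence $r_n$ is the local error plus $\sum_{\nu'>\nu}u^{\nu'}$ or, at a singular step, the local null vector. Its correlations $a(r_n,g)$ with $g\in\D_\nu$ are those of the local run. Its correlations with earlier blocks and with $\psi_1,\dots,\psi_\nu$ vanish. For $\nu'>\nu$, its correlations with $\D_{\nu'}$ are at most $\|A\|\|u^{\nu'}\|$, and that with $\zeta_{\nu'}\psi_{\nu'}$ is at most $C_\nu\zeta_{\nu'}$, where $C_\nu$ depends only on $A$ and block $\nu$. We take $\|u^{\nu'}\|$ and $\zeta_{\nu'}$ so small that these bounds are below all the maxima in the earlier local runs. By induction, the algorithm then performs the local runs one after another. We also arrange that $\sum_{\nu'>\nu}\|u^{\nu'}\|\le\|u^\nu\|$.

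(i) Every closed subspace of finite codimension contains unit vectors $v$ with $|a(v,v)|$ arbitrarily small. Otherwise $a$ or $-a$ would be coercive on it, by connectedness of its unit sphere, and $A$ or $-A$ would satisfy~\eqref{G}. Given $Z$, we can thus take such a $v$ with $v,Av,A^*v\in Z$. Let $w$ be the unit vector in the direction
\[
\frac{A^*v}{\|A^*v\|}\pm\frac{Av}{\|Av\|},
\]
with the sign for which the two summands have a nonnegative inner product. With $c_0=1/(2\|A^{-1}\|)$, we have $|a(v,w)|,|a(w,v)|\ge c_0$. Hence, if $|a(v,v)|$ is small, $X=\spn\{v,w\}$ is two-dimensional and $a$ is nondegenerate on it.

Take the set $\{\pm2^{-\nu}v,\pm\lambda w\}$ and the target $\eta w$, where $0<\lambda<2^{-\nu}c_0/\|A\|$ and $0<\eta\le2^{-\nu}\lambda$. The local run selects first $v$ and then, by nondegeneracy, $w$. Between these selections, the Galerkin problem is singular or has the solution $\eta\,a(w,v)\,a(v,v)^{-1}v$. We choose $v$ so that this vector has norm at least $(2\nu+2)\eta$. The corresponding step of the joined run is then singular, or has $D_n\le2\eta$ and $\|u-u_n\|\ge2\nu\eta$.

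(ii) We use the normalized inner product, for which $\|A\|\ge1$, and take all blocks in $Y$. Apply Lemma~\ref{lem:split}, write $\ell=\ell_i$, and let $X=\spn\{v_0,\dots,v_{n-1}\}$. The matrix $a(v_j,v_{j'})$ is upper triangular with diagonal $\ell^2$. Inverting it gives
\[
z_j\in\ell^{-1}v_j+\spn\{v_0,\dots,v_{j-1}\}\quad\text{with}\quad a(v_{j'},z_j)=\ell\,\delta_{jj'} .
\]
In particular, $\|z_j\|^2=a(z_j,z_j)=1$. Choose $n^{-\alpha}\ge\tau_0>\dots>\tau_{n-1}>\frac12n^{-\alpha}$. Take the set $\{\pm\tau_jz_j\}\cup\{\pm\lambda w\}$ and the target $\eta w$, where
\[
\lambda=\frac{\ell\,n^{-\alpha}}{2\|A\|^2},\qquad\eta=\nu\,n^{-\rho}.
\]
Since $\ell\sqrt n\to\infty$, we can take $n=n_\nu>n_{\nu-1}$ so large that $\eta\le2^{-\nu}\lambda$ and $\eta$ is as small as required.

The Galerkin error of $w$ on $\spn\{z_0,\dots,z_{j-1}\}$ is $r=\sum_{j'\ge j}v_{j'}$. It satisfies $\|r\|^2=a(r,w)\le\|A\|\|r\|$, so
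\[
0\le a(r,\lambda w)\le\lambda\|A\|^2<\tau_j\ell .
\]
Also, $a(r,\tau_{j'}z_{j'})$ equals $\tau_{j'}\ell$ for $j'\ge j$ and vanishes otherwise. The local run therefore selects $z_0,z_1,\dots$ in order. After $2n/3$ local steps its error is at least $\eta/\sqrt3$. Let $N\ge2n/3$ be the corresponding step of the joined run. The blocks are mutually orthogonal and $r_N\in Y$, so
\[
\eta/\sqrt3\le\|r_N\|\le\|A\|D_N .
\]
Thus $N^\rho D_N\ge c\nu$ with $c>0$ independent of $\nu$.

It remains to check~\eqref{D}, which is trivial for $\alpha=0$. In (i), block $\nu$ has two pairs $\pm g$, of norm at most $2^{-\nu}$. In (ii), it has $n_\nu+1$ pairs of norm at most $n_\nu^{-\alpha}$, and the $n_\nu$ are distinct powers of $3$. For $\alpha>0$, it follows in both cases that at most $Ct^{-1/\alpha}$ pairs in $\D$ have norm above $t$. Each pair contributes at most one nonzero $t_j$, and~\eqref{D} follows.
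\end{proof}

\section{Block OGA}\label{sec:block}

Condition~\eqref{M} may fail when the principal part of~\eqref{eq:form} is nonsymmetric. In this section, we recover the optimal rate by updating the Galerkin solution less often. Between updates, we run ordinary OGA on the frozen residual. This is analogous to D\"orfler's bulk criterion for adaptive meshes~\cite{Dor}. Here we use the original inner product of $V$.

\begin{algorithm}[H]
\caption{Block Galerkin OGA}\label{alg:block}
\begin{algorithmic}
\State Given $\theta\in(0,1]$, let $n_0=0$ and $n_{l+1}=n_l+\lceil\theta(n_l+1)\rceil$.
\For{$l=0,1,2,\dots$}
\State Compute $R_{n_l}$ on $H_{n_l}$ as in Algorithm~\ref{alg:oga}.
\For{$j=n_l,\dots,n_{l+1}-1$}
\State Select $g_{j+1}$ by~\eqref{eq:select}, with $\widetilde R_j=(I-P_j)R_{n_l}$ in place of $R_j$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\ip{\widetilde R_j}{g}=\ip{R_{n_l}}{g-P_jg}$, the selection uses only the weak residual and inner products of neurons. No dual norm has to be evaluated.

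\begin{theorem}\label{thm:block}
Let $A$ be invertible and satisfy~\eqref{G}, and let $\D$ satisfy~\eqref{D} with $\alpha>0$. There is $\theta_0>0$, depending only on $A$ and $\alpha$, such that for $\theta\le\theta_0$ and $u\in\KD$, Algorithm~\ref{alg:block} gives
\[
\|u-u_{n_l}\|\le C\|u\|_{\KD}\,(n_l+1)^{-\frac12-\alpha}
\]
for all but at most $l_*$ values of $l$. The constants $C$ and $l_*$ do not depend on $u$.
\end{theorem}

\begin{proof}
Write $n=n_l$, $n'=n_{l+1}$ and $M=\|u\|_{\KD}$. Call $l$ regular if $\theta(n+1)\ge1$ and $\Lambda\gamma^{-1}\|A\|(t_n+\varepsilon_n)\le\mu/2$. Since $\alpha>0$, the number of irregular $l$ is bounded. Let $l$ be regular. As $\widetilde R_n=R_n$, inequality~\eqref{eq:crude} holds, and Lemma~\ref{lem:garding} gives
\[
\tfrac\mu2\|r_n\|^2\le\ip{R_n}{r_n}.
\]
Hence the step is nonsingular and $\|r_n\|\le CD_n$.

Let $L=n'-n\ge\theta(n+1)$. By~\eqref{D}, at least $L/2$ indices $j\in[n,n')$ have $t_j\le C_\D(L/2)^{-\alpha}$. We have $\ip{\widetilde R_j}{g_{j+1}}=t_j\ip{R_n}{e_j}$. By Bessel's inequality and~\eqref{eq:select}, one of these indices satisfies
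\[
|\widetilde R_j|_\D\le C_\theta(n+1)^{-\rho}\|R_n\|.
\]
For this $j$,
\[
\ip{R_n}{r_n}=\ip{R_n}{u}=\ip{\widetilde R_j}{u}+\ip{R_n}{(P_j-P_n)u}
\le\|R_n\|\Big(C_\theta M(n+1)^{-\rho}+\sqrt{D_n^2-D_{n'}^2}\Big).
\]
With $c=\min\{\frac12,\mu/(4\|A\|)\}$, the expression in parentheses is at least $2cD_n$. Therefore
\[
cD_n\le C_\theta M(n+1)^{-\rho}\qquad\text{or}\qquad D_{n'}^2\le(1-c^2)D_n^2 .
\]
Choose $\theta_0\le1$ with $(1+2\theta_0)^{2\rho}(1-c^2)\le1$, and let $q_l=(n_l+1)^\rho D_{n_l}$. The ratio $(n'+1)/(n+1)$ is always at most $2$, and at most $1+2\theta$ for regular $l$. Thus $q_{l+1}\le\max\{q_l,2^\rho C_\theta M/c\}$ for regular $l$, and $q_{l+1}\le2^\rho q_l$ otherwise. Since $q_0\le C_\D M$, we obtain $q_l\le CM$.
\end{proof}

\section{Applications}\label{sec:appl}

In this section, we apply the preceding analysis to linear and nonlinear PDEs.

\subsection{General linear elliptic PDEs and randomized dictionaries}

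Following~\cite{XX}, parametrize $\mathbb P_k^d$, up to sign, by the hyperspherical angles of $\omega$ and the bias $b$. The parameters range over a box $Q\subset\mathbb R^d$, or over two intervals if $d=1$. In the randomized algorithm, $g_{n+1}$ maximizes $|\ip{R_n}{g}|$ over $N_n$ fresh, independent neurons with parameters uniform on $Q$. Put $\kappa=1$ if $k>m$ and $\kappa=\frac12$ if $k=m$.

\begin{theorem}\label{thm:pde}
Let the form~\eqref{eq:form} have a symmetric principal part, and suppose that the homogeneous problem has only the zero solution. Let $\D=\mathbb P_k^d$ with $k\ge m$. Then Algorithm~\ref{alg:oga} converges for every $u\in H^m(\Omega)$. For all but at most $n_*$ values of $n\ge1$, it satisfies~\eqref{eq:goal} if $u\in\KD$, and
\[
\|u-u_n\|_{H^m(\Omega)}\le C\|u\|_{H^s(\Omega)}\,n^{-\frac{s-m}{d}}\qquad\text{if }u\in H^s(\Omega),\quad m\le s\le\tfrac{d+2k+1}{2}.
\]
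For $\eta\in(0,1)$, the randomized algorithm has the same properties with probability at least $1-\eta$, provided that
\[
N_n\ge(n+1)^{\frac{d+2(k-m)+1}{2\kappa}}\log\frac{n+2}{\eta}.
\]
The constants do not depend on $u$ or $\eta$.
\end{theorem}

\begin{proof}
Take as inner product the principal part of $a$ plus the $L^2$ product. The form of $A-I$ is a sum of terms that are bounded on $H^{m-1}\times H^m$ or on $H^m\times H^{m-1}$. The corresponding operators factor through the embedding $H^m\to H^{m-1}$ or its adjoint. That embedding has singular values $O(j^{-1/d})$, as one sees by extension to a torus. Hence $\|A-I\|_\omega<\infty$, and~\eqref{G} and~\eqref{M} hold. By the Fredholm alternative, $A$ is invertible. Theorem~\ref{thm:main} gives convergence and~\eqref{eq:goal}.

Let $S=(d+2k+1)/2$, so that $\rho=(S-m)/d$. By Proposition~\ref{prop:relu}(ii) and interpolation of Sobolev spaces, the infimum in Theorem~\ref{thm:main}(ii) is at most
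\[
C\inf_h\big(\|u-h\|_{H^m}+n^{-\rho}\|h\|_{H^S}\big)\le Cn^{-\rho\frac{s-m}{S-m}}\|u\|_{H^s}.
\]

For the randomized algorithm, we verify~\eqref{eq:select}. The parametrization is $\kappa$-H\"older continuous into $H^m$. Indeed, the derivatives of order at most $m$ are Lipschitz in the parameters when $k>m$. When $k=m$, the highest derivatives involve indicators of half-spaces, and two of these differ on a subset of $\Omega$ whose measure is at most a constant times the parameter distance.

A uniform sample lies within distance $r$ of a given point of $Q$ with probability at least $\min\{1,c_Qr^d\}$. Take $r=(2/c_Q)^{1/d}(n+1)^{-\rho/\kappa}$. Conditionally on the past, the probability that no sample lies within $r$ of a given maximizer is at most
\[
\exp\big(-2N_n(n+1)^{-\rho d/\kappa}\big)\le\eta^2(n+2)^{-2}.
\]
These bounds sum to less than $\eta$. Outside the union of these events,~\eqref{eq:select} holds for all $n$, with $\gamma=1$ and a fixed $B$.
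\end{proof}

\begin{remark}
The experiment in~\cite[Section~6.4]{XX} uses $-\Delta+(5,5,5)\cdot\nabla-4$ on $(0,1)^3$ with Neumann conditions. The one-dimensional Neumann operator $-\partial^2+5\partial$ has the eigenvalues $0$ and $\frac{25}4+\pi^2j^2$, $j\ge1$. No sum of three of them equals $4$, so this operator satisfies the hypotheses of Theorem~\ref{thm:pde}. The sample sizes above come from the covering argument of~\cite{XX} and have not been optimized.
\end{remark}

\subsection{Nonlinear PDEs and non-convex energies}

Consider an equation $F(u)=0$ with $F(v)=Tv+G(v)$. Here $T$ is bounded, linear and coercive, and $G(v_n)\to G(v)$ in norm whenever $v_n\rightharpoonup v$. In Algorithm~\ref{alg:oga}, we now let $u_n\in H_n$ be any solution of $F(u_n)\perp H_n$, and put $R_n=-F(u_n)$. We assume that these solutions exist and stay bounded. By Brouwer's theorem, both are automatic if $\ip{F(v)}{v}>0$ for large $\|v\|$.

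We call a zero $u$ of $F$ \emph{nondegenerate} if
\[
F(v)=A(v-u)+O(\|v-u\|^2)\qquad(v\to u)
\]
for an invertible $A$ satisfying~\eqref{G} and~\eqref{M}. An example is the Neumann problem for $-\Delta u+\mathbf b\cdot\nabla u+u^3-cu=f$, with $d\le3$ and arbitrary bounded $\mathbf b$ and $c$. It satisfies all the assumptions on $F$, and nondegeneracy just means that the linearization is injective.

\begin{theorem}\label{thm:nonlinear}
Let $\D$ satisfy~\eqref{D} with $\alpha>0$. Then $(u_n)$ is precompact, and all of its limit points are zeros of $F$. Suppose that these limit points are nondegenerate and belong to $\KD$. Then the following hold, with constants that may depend on the run.
\begin{enumerate}
\item[(i)] If there is only one limit point $u$, then $\|u-u_n\|=O(n^{-\frac12-\alpha})$.
\item[(ii)] In general, for every $n\ge1$, at least half of $u_0,\dots,u_{n-1}$ lie within $Cn^{-\frac12-\alpha}$ of the set of limit points.
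\item[(iii)] If $F=\nabla E$ and $u_n$ minimizes $E$ on $H_n$, then $E(u_n)$ decreases to a critical value $E_\infty$, and $E(u_n)-E_\infty=O(n^{-1-2\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The residuals are bounded and $t_n\to0$. By~\eqref{eq:crude}, $|R_n|_\D\to0$, so $R_n\rightharpoonup0$. If $u_n\rightharpoonup u$ along a subsequence, then $\ip{R_n}{u_n}=0$ gives
\[
\ip{T(u_n-u)}{u_n-u}=\ip{R_n}{u}-\ip{Tu+G(u_n)}{u_n-u}\to0 .
\]
Hence $u_n\to u$ along this subsequence, and $F(u)=0$.

Now let $u_{n_i}\to u$, where $n_1<n_2<\cdots$. We claim that
\begin{equation}\label{eq:subseq}
\|u-u_{n_i}\|=O(i^{-\rho}).
\end{equation}
Use the notation of Section~\ref{sec:greedy} for the linearization $A$ at $u$, and let $n$ run through the subsequence. Then $R_n=Ar_n+O(\|r_n\|^2)$, and~\eqref{eq:crude} gives $|Ar_n|_\D=o(\|r_n\|)$. For large $n$, Lemma~\ref{lem:garding} therefore yields
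\[
\tfrac\mu2\|r_n\|^2\le\ip{R_n}{r_n}=\ip{R_n}{u}.
\]
It follows that $\|r_n\|\le CD_n$ and, by~\eqref{eq:fine}, that
\[
\|r_n\|^2\le C|R_n|_\D\le C\big(t_n|a(r_n,x_n)|+t_n\|r_n\|^2+\varepsilon_n\|r_n\|\big).
\]
The middle term can be absorbed, since $t_n\to0$. For large $i$, choose $i$ of the indices $n_i,\dots,n_{4i-1}$ with $t_n\le C_\D i^{-\alpha}$, and apply~\eqref{eq:ax} to them. As $\varepsilon_{n_i}\le Bi^{-\rho}$, we obtain $D_{n_{4i}}^2\le Ci^{-\rho}D_{n_i}$. The iteration in the proof of Theorem~\ref{thm:main} shows that $i^\rho D_{n_i}$ is bounded. This proves~\eqref{eq:subseq}, and hence (i).

Nondegenerate zeros are isolated, so the compact set of limit points has a finite number $p$ of elements. Assigning each iterate to a nearest limit point splits the sequence into $p$ convergent subsequences. Discard the first $\lfloor n/(2p)\rfloor$ terms of each, and apply~\eqref{eq:subseq} to the rest. This gives (ii).

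In (iii), the energies decrease, so all limit points have the same energy $E_\infty$. Near each limit point $u$ we have $|E(v)-E_\infty|\le C\|v-u\|^2$. The claim now follows from (ii) and monotonicity.
\end{proof}

\subsection{Eigenvalue problems}

Let the form~\eqref{eq:form} be symmetric and coercive, and denote the $L^2$ product by $(\cdot,\cdot)$. Start from any nonzero $g_1\in\D=\mathbb P_k^d$, where $k\ge m$. For $n\ge1$, let $(\lambda_n,u_n)$ be a lowest Ritz pair on $H_n$, and select $g_{n+1}$ by~\eqref{eq:select} with $\ip{R_n}{g}=\lambda_n(u_n,g)-a(u_n,g)$. Convergence of related greedy eigensolvers to some eigenvalue was proved in~\cite{CEL14}. We obtain a rate as well.

\begin{corollary}
The values $\lambda_n$ decrease to an eigenvalue $\lambda$, not necessarily the lowest one. If $\lambda$ is simple and its eigenfunction belongs to $\KD$, then
\[
\lambda_n-\lambda=O\big(n^{-1-\frac{2(k-m)+1}{d}}\big).
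\]
\end{corollary}

\begin{proof}
Fix $\tau$ larger than the first Ritz value $\lambda_1$, and let
\[
E(v)=\tfrac12a(v,v)-\tfrac\tau2(v,v)+\tfrac14(v,v)^2 .
\]
The selection rule is homogeneous, so we may normalize $(u_n,u_n)=\tau-\lambda_n$. Then the $u_n$ are bounded, $u_n$ minimizes $E$ on $H_n$, and
\[
R_n=-\nabla E(u_n),\qquad E(u_n)=-\tfrac14(\tau-\lambda_n)^2 .
\]
Since $\nabla E(0)=0$, the choice of $g_1$ also satisfies~\eqref{eq:select}. By Theorem~\ref{thm:nonlinear}, every limit point $u$ is an eigenfunction for $\lambda=\lim\lambda_n$. The Hessian of $E$ at $u$ is the symmetric form $a(v,w)-\lambda(v,w)+2(u,v)(u,w)$. If $v$ lies in its kernel, then testing with $u$ gives $(u,v)=0$. Thus $v$ also solves the eigenvalue equation, and $v=0$ by simplicity. Hence $u$ is nondegenerate, and Theorem~\ref{thm:nonlinear}(iii) gives the rate.
\end{proof}

\section{Conclusion}\label{sec:concl}

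We have shown that the optimal convergence of OGA does not require an energy. For linear problems, a G{\aa}rding inequality is necessary and sufficient for the greedy selection to stabilize the Galerkin method with every dictionary. Macaev's condition on the skew-symmetric part is then necessary and sufficient for the optimal rate. This settles the convergence question for indefinite elliptic equations left open in~\cite{XX}. A block variant covers nonsymmetric principal parts, and the same estimates apply to semilinear equations, non-convex energies and eigenvalue problems.

The analysis assumes exact integration, and we have not tracked how the constants depend on parameters such as the wave number. The dictionaries in Theorem~\ref{thm:converse} are constructed for the given operator. It remains open whether the block variant is needed for $\operatorname{ReLU}^k$ networks and differential operators with a nonsymmetric principal part.

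\end{document}
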